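# THE COMPLEXITY OF POLYHEDRAL OUTER APPROXIMATION FOR NON-LIPSCHITZ STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many cuts the polyhedral outer approximation method needs, in the worst case over all dimensions, to come within distance $\varepsilon$ of the solution of a normalized strongly monotone variational inequality. The cost operator has a concave, non-Lipschitz modulus of continuity $\omega$. If the cuts have depth proportional to the infeasibility and the subproblem tolerances are at most a small multiple of $\varepsilon^4$, then the logarithm of this number has exact order $\int_{\varepsilon^2}^1\omega(s)s^{-2}\,ds$ as $\varepsilon\to0$. For multivalued operators with bounded jumps, the number is $\exp(\Theta(\varepsilon^{-2}))$. The lower bound holds in dimension polynomial in $1/\varepsilon$, with exact subproblems, for Kelley, supporting hyperplane and projection cuts. We also show that the order $\varepsilon^4$ of the tolerances cannot be relaxed in a dimension-free bound.

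*Mathematics Subject Classification.* 65K15, 90C33, 90C60.

*Key words and phrases.* Multivalued variational inequalities, outer approximation, cutting planes, modulus of continuity, lower bounds.

## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F$ be a set-valued operator with nonempty values on a polyhedron $T_0\supset K$. We are concerned with the problem

$$\text{find }x^*\in K\text{ and }v^*\in F(x^*):\quad\langle v^*,x-x^*\rangle\ge0\quad\forall x\in K.\qquad\mathrm{VIP}(K,F)$$

Its general theory can be found in [3]. An outer approximation method solves the problem on a polyhedron containing $K$, cuts off the point obtained, and repeats. The idea comes from convex programming [9, 13]; for variational inequalities see [1, 2].

For minimization, the cost of this method is well understood. With a linear objective it can be exponential in $n$ [11, Section 3.3.2]. With a strongly convex objective, smooth or not, $O(\varepsilon^{-2})$ cuts bring the iterate within distance $\varepsilon$ of the solution (see [7, 12] and Remark 2.2). The proof follows the increase of the optimal value, a quantity that a variational inequality does not have. Substitutes for it are known for Galerkin approximations of linear or Lipschitz operator equations [4, 5]. Polynomial rates are also known for methods that linearize the constraints of a strongly monotone variational inequality but take short explicit steps [14, 15].

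In [1], Anh, Muu and Strodiot treat strongly monotone multivalued operators without any Lipschitz condition. They prove the convergence of a projection method and of a polyhedral outer approximation method. Their estimate for the first method gives accuracy $\varepsilon$ after $O(\varepsilon^{-2})$ projections. Their theorem on the second [1, Theorem 3.2] rests on compactness and gives no rate. We know of no published dimension-free rate under its hypotheses.

In this paper we find the best rate that can be added to that theorem. We normalize the problem so that the modulus of strong monotonicity is $1$ and $\|v^*\|\le1$. The regularity of $F$ is described by a concave modulus $\omega$ (Definition 2.1), and we put

$$\Omega(s):=\int_s^1\frac{\omega(r)}{r^2}\,dr.$$

Our results are the following.

(i) Suppose that every cut has depth proportional to the distance from the iterate to $K$, and that the subproblem tolerances are at most a small multiple of $\varepsilon^4$. Then $\exp(O(\Omega(\varepsilon^2)))$ iterations give accuracy $\varepsilon$, in any dimension.

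(ii) Suppose that $\omega(s)/s\to\infty$ as $s\to0$. Then for each small $\varepsilon$ there is a problem, of dimension polynomial in $1/\varepsilon$, that requires $\exp(c\,\Omega(\varepsilon^2))$ iterations with exact subproblems. On this problem the Kelley, supporting hyperplane and projection cuts coincide.

(iii) If the tolerances stay above a large multiple of $\varepsilon^4$, no dimension-free bound holds.

For exact subproblems, the worst-case number of cuts is therefore as follows.

| Operators | $\omega(s)$ for $s\le1$ | Number of cuts |
|---|---|---|
| multivalued, bounded jumps | $1$ | $\exp\Theta(\varepsilon^{-2})$ |
| Hölder, $0<\nu<1$ | $s^\nu$ | $\exp\Theta(\varepsilon^{-2(1-\nu)})$ |
| log-Lipschitz | $s\log(e/s)$ | $\exp\Theta(\log^2(1/\varepsilon))$ |

Among these classes, the method is polynomial in $n$ and $1/\varepsilon$ exactly when the modulus is Lipschitz. In the setting of [1], it can need exponentially more iterations than the projection method.

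Both bounds use a classical fact: representing the order of $N$ points by inner products costs a factor $\log N$. This fact underlies the norm of triangular truncation [10] and the margin estimates for half-intervals [6]. We borrow its two usual tools, the series $\sum m^{-1}\sin m\phi$ and a binary tree factorization.

Section 2 recalls the algorithm and proves the upper bound. Section 3 constructs the slow problems. Section 4 applies the same technique to the choice of tolerances.

## 2. An iteration bound

We begin with the class of problems. Below, $c,C,C_1$ denote positive absolute constants, and $c,C$ may change from line to line.

**Definition 2.1.** a) A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)=1$. The value $\omega(0)$ may be positive.

b) For $L\ge1$, a problem belongs to $\mathcal P(\omega,L)$ if it has a solution $(x^*,v^*)$ with $\|v^*\|\le1$ and if, for $x,x'\in T_0$, $v\in F(x)$ and $v'\in F(x')$,

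$$\langle v-v',x-x'\rangle\ge\|x-x'\|^2,$$

$$\|v-v'\|\le\bar\omega(\|x-x'\|),\qquad\text{where }\bar\omega(s):=L(s+\omega(s)).\tag{2.1}$$

Inequality (2.1) is required only when $x$ and $x'$ are within distance $2$ of $x^*$.

c) For $0<\theta\le1$, a closed half-space containing $K$ is a *$\theta$-deep cut* at $x\notin K$ if its distance from $x$ is at least $\theta\operatorname{dist}(x,K)$.

The two normalizations in b) are obtained by rescaling $x$ and $F$. An upper semicontinuous operator with compact values is bounded on compact sets. Hence every solvable problem covered by [1, Theorem 3.2] belongs, after rescaling, to $\mathcal P(\omega,L)$ with $\omega\equiv1$ and some $L$.

By concavity, $\omega(s)/s$ is nonincreasing, and $s\le\omega(s)\le1$ on $[0,1]$. For $0<s\le1/2$ and $0<\lambda\le1$ we obtain

$$\frac{\omega(s)}s\le2\int_s^{2s}\frac{\omega(r)}{r^2}\,dr,\qquad\log\frac1s\le\Omega(s)\le\frac1s,\qquad\Omega(\lambda s)\le\frac3\lambda\,\Omega(s).\tag{2.2}$$

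The last inequality follows from the first, because $\Omega(\lambda s)-\Omega(s)\le\omega(s)/(\lambda s)$.

The method is Algorithm 3.1 of [1], in which we also allow zero tolerances.

**ALGORITHM 2.1**

**Initialization.** The polyhedron $T_0\supset K$ and tolerances $\delta_k\ge0$ are given.

**Iteration $k$** $(k=0,1,\dots)$. Compute $x^k\in T_k$ and $v^k\in F(x^k)$ with

$$\langle v^k,x-x^k\rangle\ge-\delta_k\quad\forall x\in T_k.\tag{2.3}$$

a) If $x^k\in K$, keep the same polyhedron: $T_{k+1}:=T_k$.

b) Otherwise, obtain $T_{k+1}$ by intersecting $T_k$ with a closed half-space that contains $K$ but not $x^k$.

**Remark 2.1.** (i) The *projection cut* is $\{x:\langle x^k-P_Kx^k,x-P_Kx^k\rangle\le0\}$, where $P_K$ is the Euclidean projection. It is $1$-deep, and no cut is deeper.

(ii) Let $K=\{g\le0\}$, where $g$ is convex and $g(x^\circ)=-a<0$. A *linearization cut* is $\{l\le0\}$, where

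$$l(x)=g(\tilde x)+\langle p,x-\tilde x\rangle,\qquad\tilde x\in[x^\circ,x^k]\setminus\operatorname{int}K,\qquad p\in\partial g(\tilde x).$$

These are the cuts of [1] with the largest constant term allowed there. Kelley's cut has $\tilde x=x^k$. The supporting hyperplane cut takes for $\tilde x$ the zero $\bar x$ of $g$ on the segment.

Suppose that $\|x^k-x^\circ\|\le R$ and $\|p\|\le M$. By convexity, the slope of $g$ along the segment beyond $\bar x$ is at least $a/R$, and so is the slope of $l$. Hence $l(x^k)\ge(a/R)\|x^k-\bar x\|$, and the cut is $\theta$-deep with $\theta=a/(RM)$.

The next theorem bounds the number of iterations.

**Theorem 2.1.** *Consider a problem in $\mathcal P(\omega,L)$, and let $0<\varepsilon\le1/2$. Suppose that, for all $k\ge k_0$, the cuts of Algorithm 2.1 are $\theta$-deep and*

$$\delta_k\le\Big(\frac{\theta\varepsilon^2}{32L}\Big)^2.$$

*Then $\|x^k-x^*\|\le\varepsilon$ for every*

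$$k\ge k_0+\exp\big(CL^2\theta^{-1}\,\Omega(\varepsilon^2)\big).$$

The proof rests on a lemma that takes the place of the increasing optimal value.

**Lemma 2.1.** *Let $0<\sigma\le1/2$. Let $x_1,\dots,x_N$ and $v_1,\dots,v_N$ be vectors such that $\|v_k\|\le5L$ and, whenever $k<j$,*

$$\sigma\le\|x_j-x_k\|\le4,\qquad\|v_j-v_k\|\le\bar\omega(\|x_j-x_k\|),\qquad\langle v_k+v_j,x_j-x_k\rangle\ge\tfrac12\|x_j-x_k\|^2.$$

*Then $\log N\le CL\,\Omega(\sigma)$.*

*Proof.* We may assume $N\ge2$. Extend both sequences to $\mathbb Z$ by repeating their first and last terms. For $m\ge1$ put

$$D(m)=\sum_k\|x_{k+m}-x_k\|^2,\qquad E(m)=\sum_k\|v_{k+m}-v_k\|^2,$$

$$G(m)=\sum_k\langle v_k+v_{k+m},x_{k+m}-x_k\rangle.$$

For $m\le N$, each sum has at most $2N$ nonzero terms. By hypothesis, $G(m)\ge D(m)/2\ge0$. We first show that, for every integer $T\ge1$,

$$\sum_{m=1}^T\frac{G(m)}m\le G(T)+C\Big(\max_{m\le T}D(m)\cdot\max_{m\le T}E(m)\Big)^{1/2}.\tag{2.4}$$

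The differences $\dot x_k=x_{k+1}-x_k$ and $\dot v_k=v_{k+1}-v_k$ have finite support. Expanding $x_{k+m}-x_k$ in them gives $G(m)=\sum_j\langle v_{j-m+1}+\dots+v_{j+m},\dot x_j\rangle$. Therefore

$$G(m)-mG(1)=\sum_{r=1}^{m-1}(m-r)\sum_j\langle\dot v_{j+r}-\dot v_{j-r},\dot x_j\rangle.$$

Let $X(\phi)=|1-e^{i\phi}|^{-1}\sum_k\dot x_ke^{ik\phi}$, and define $V(\phi)$ from $\dot v$ in the same way. We use Parseval's formula and the identity

$$\sum_{r=1}^{m-1}(m-r)\sin r\phi=\frac{m\sin\phi-\sin m\phi}{|1-e^{i\phi}|^2}.$$

They give

$$G(m)=mG(1)+\frac1\pi\int_{-\pi}^{\pi}(m\sin\phi-\sin m\phi)\operatorname{Im}(V\cdot\overline X)\,d\phi,$$

$$D(m)=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{im\phi}|^2\|X\|^2\,d\phi,$$

and the same formula for $E(m)$ with $V$ in place of $X$. The terms linear in $m$ cancel in

$$\sum_{m=1}^T\frac{G(m)}m-G(T)=\frac1\pi\int_{-\pi}^\pi\Big(\sin T\phi-\sum_{m=1}^T\frac{\sin m\phi}m\Big)\operatorname{Im}(V\cdot\overline X)\,d\phi.$$

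For $|\phi|\le\pi$ we have

$$\Big|\sin T\phi-\sum_{m=1}^T\frac{\sin m\phi}m\Big|\le3\min\{1,T^2\phi^2\}\le\frac CT\sum_{m=1}^T|1-e^{im\phi}|^2.$$

The first inequality follows from $|\sin a-a|\le|a|^3/6$ and the classical bound $|\sum_{m\le T}m^{-1}\sin m\phi|\le2$. For the second, if $T|\phi|\ge2\pi$, use $|\sum_{m\le T}\cos m\phi|\le\pi/|\phi|\le T/2$. Otherwise use $|1-e^{im\phi}|\ge2m|\phi|/\pi$ for $m\le\max\{1,T/2\}$. The Cauchy–Schwarz inequality now yields (2.4).

Next we apply (2.4) at successive scales. Call a pair $(T,s)$, with $1\le T\le N$ and $s>0$, *admissible* if

$$D(m)\le Ns^2\ \text{ for all }m\le T,\qquad G(T)\le3Ns\,\bar\omega(s).$$

The pair $(N,6)$ is admissible, since $D(m)\le32N$ and $G(N)\le80LN$. Every admissible pair has $s\ge\sigma/2$, since $D(1)\ge(N-1)\sigma^2$.

Let $(T,s)$ be admissible. Concavity and monotonicity give $\bar\omega(r)^2\le\bar\omega(s)^2(1+r^2/s^2)$. Hence $E(m)\le3N\bar\omega(s)^2$ for $m\le T$, and (2.4) gives

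$$\sum_{m\le T}G(m)/m\le C_1Ns\,\bar\omega(s).$$

Put $q=q(s)=\lceil2^{11}C_1\bar\omega(s)/s\rceil$, and suppose that $T\ge2^{q+1}$. Then $[1,T]$ contains $q$ disjoint intervals $(U,2U]$ in which $U\ge2$ is a power of two and $U>2^{-q-1}T$. On one of them, $\sum G(m)/m\le2^{-11}Ns^2$. On that interval the mean of $G$ is at most $2^{-10}Ns^2$, and the mean of $D$ is at most $2^{-9}Ns^2$.

The triangle inequality gives $D(m)\le2D(j)+2D(j+m)$. Averaging over $U<j\le3U/2$, we get $D(m)\le2^{-6}Ns^2$ for $m\le U/2$. Since $\sqrt D$ is subadditive, $D(m)\le Ns^2/4$ for all $m\le2U$. Choose $T'\in(U,2U]$ with $G(T')\le2^{-10}Ns^2$. Then $(T',s/2)$ is admissible and $T'>2^{-q-1}T$.

Start from $(N,6)$ and repeat this step. Since $s$ cannot fall below $\sigma/2$, we reach a pair with $T<2^{q(s)+1}$. Writing $s_i=6\cdot2^{-i}$, we conclude that

$$\log_2N\le\sum_{i\ge0:\ s_i\ge\sigma/2}(q(s_i)+1).$$

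The four terms with $s_i>1/2$ contribute at most $CL$. In the other terms $\bar\omega(s_i)\le2L\omega(s_i)$, so by (2.2) they contribute at most $CL\,\Omega(\sigma/2)$. A further use of (2.2) proves the lemma. □

*Proof of the theorem.* Put $r=\varepsilon^2/(16L)$, $\sigma=\theta r$ and $\delta=\sigma^2/4$. We consider only indices $k\ge k_0$, for which $\delta_k\le\delta\le r/4$. Strong monotonicity, (2.3) and the inequality $\langle v^*,x^*-P_Kx^k\rangle\le0$ give

$$\|x^k-x^*\|^2\le\delta+\langle v^*,x^*-x^k\rangle\le\delta+\operatorname{dist}(x^k,K).\tag{2.5}$$

As $\operatorname{dist}(x^k,K)\le\|x^k-x^*\|$, it follows that $\|x^k-x^*\|\le2$. Then $\|v^k\|\le1+\bar\omega(2)\le5L$.

Suppose that $\operatorname{dist}(x^k,K)>r$ for $N$ consecutive indices, and let $k<j$ be two of them. The point $x^j$ satisfies the cut made at $x^k$, so $\|x^j-x^k\|\ge\sigma$. Since $x^j\in T_k$,

$$\langle v^k+v^j,x^j-x^k\rangle=2\langle v^k,x^j-x^k\rangle+\langle v^j-v^k,x^j-x^k\rangle\ge\|x^j-x^k\|^2-2\delta\ge\tfrac12\|x^j-x^k\|^2.$$

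Lemma 2.1 and (2.2) give $\log N\le CL^2\theta^{-1}\Omega(\varepsilon^2)$. Hence $\operatorname{dist}(x^k,K)\le r$ for some $k\ge k_0$ not exceeding the bound in the theorem.

For this $k$ and every $j\ge k$, apply (2.3) at iteration $j$ with $x=P_Kx^k$, and at iteration $k$ with $x=x^j$. We obtain

$$\|x^j-x^k\|^2\le\langle v^j,x^j-x^k\rangle+\langle v^k,x^k-x^j\rangle\le5Lr+2\delta.$$

Together with (2.5), this gives $\|x^j-x^*\|\le\sqrt{5Lr+2\delta}+\sqrt{r+\delta}\le4\sqrt{Lr}=\varepsilon$. □

**Remark 2.2.** We record two known estimates for comparison.

(i) Let $F=\partial f$, let $\delta_k=0$, and let the cuts be $\theta$-deep. Put $e_k=f(x^*)-f(x^k)$. Then $\frac12\|x^k-x^*\|^2\le e_k\le\operatorname{dist}(x^k,K)$, and

$$e_k-e_{k+1}\ge\tfrac12\|x^{k+1}-x^k\|^2\ge\tfrac12\theta^2e_k^2.$$

Hence $\|x^k-x^*\|\le2/(\theta\sqrt k)$, whatever $\omega$ is. This is the type of argument used in [7, 12].

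(ii) On $\mathcal P(\omega,L)$, start the usual projection method within distance $1$ of $x^*$, with stepsizes $1/(j+25L^2)$. Induction in the recursion of [1, Theorem 2.1] gives $\|x^j-x^*\|^2\le25L^2/(j+25L^2)$.

## 3. Slow polyhedral approximation

In this section we show that the order of the exponent in Theorem 2.1 is attained. The iterates will visit all the nodes of a large tree, with one level for each relevant scale of $\omega$. To keep the dimension small we use the Johnson–Lindenstrauss lemma, in the form obtained by polarization.

**Theorem 3.1** ([8]). *Let $Y$ be a finite nonempty subset of the unit ball of a Euclidean space, and let $0<\mu<1$. There is a linear map into a Euclidean space of dimension at most $C\mu^{-2}\log(2|Y|)$ that changes each inner product $\langle a,b\rangle$, $a,b\in Y$, by at most $\mu$.*

Apply this with $\mu/2$ to an orthonormal family, append the coordinate $\sqrt{\mu/2}$ to each image, and normalize. This gives $N$ unit vectors, in dimension at most $C\mu^{-2}\log(2N)$, with

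$$0\le\langle\xi,\xi'\rangle\le\mu\qquad(\xi\ne\xi').\tag{3.1}$$

Our main result is the following.

**Theorem 3.2.** *Let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\to0$. There is $\varepsilon_0(\omega)>0$ such that, for each $0<\varepsilon\le\varepsilon_0(\omega)$, some problem in $\mathcal P(\omega,1)$ has the following properties.*

(i) *Its dimension is at most $C\,\Omega(\varepsilon^2)^3\log^2(1/\varepsilon)$. If $\omega\equiv1$, it is at most $C\varepsilon^{-6}$.*

(ii) *$F$ is single-valued, and it is strongly monotone and satisfies (2.1) on all of $\mathbb R^n$. The set $T_0$ is a half-space. Moreover $K=\{g\le0\}$, where $g$ is a $2$-Lipschitz maximum of finitely many affine functions, and $g(x^\circ)\le-1/2$ at a point $x^\circ$ with $\|x^\circ-x^*\|\le2$.*

(iii) *If Algorithm 2.1 solves its subproblems exactly and uses projection cuts or linearization cuts, then*

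$$\|x^k-x^*\|>\varepsilon\qquad\text{for all }k<\exp\big(c\,\Omega(\varepsilon^2)\big).$$

We need two lemmas. The first makes a monotone map bounded without losing its Lipschitz continuity.

**Lemma 3.1.** *Let $A$ be a monotone $\Lambda$-Lipschitz map of a Euclidean space into itself, with $A(0)=0$, and let $R>0$. There is a monotone $10\Lambda$-Lipschitz map $\widetilde A$, with $\|\widetilde A\|\le15\Lambda R$ everywhere, that agrees with $A$ on $\{\|z\|\le R\}$.*

*Proof.* Put

$$\chi(z)=\min\{1,(3-\|z\|/R)_+\},\qquad Q(z)=\min\{(\|z\|-R)_+,2R\}\frac z{\|z\|},$$

with $Q(0)=0$, and let $\widetilde A=\chi A+6\Lambda Q$. The bound on $\widetilde A$ and its values on the ball are clear. The map is locally Lipschitz, and almost everywhere its Jacobian is

$$\chi A'+A\,\nabla\chi^{\top}+6\Lambda Q'.$$

Here $Q'$ is symmetric with eigenvalues in $[0,1]$. The middle term has norm at most $3\Lambda$ and vanishes outside the annulus $2R<\|z\|<3R$, on which $Q'\succeq\frac12I$. Thus the Jacobian has a nonnegative quadratic form and norm at most $10\Lambda$. Mollification gives monotonicity and the Lipschitz bound. □

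The second lemma identifies the cut made at a given point.

**Lemma 3.2.** *Let $0<\sigma\le1/400$. Let $g$ be the maximum of a finite family of functions*

$$\ell(\zeta,t)=\langle h_\ell,\zeta\rangle+c_\ell-t,\qquad t\in\mathbb R,\quad\|h_\ell\|\le\tfrac1{10},\quad|c_\ell|\le\sigma.$$

*Put $K=\{g\le0\}$ and $x^\circ=(0,1)$. Suppose that one member $\hat\ell$ of the family satisfies $0<\hat\ell(x)<3\sigma$ at a point $x$, and that*

$$\hat\ell(x)-\ell(x)>\sigma\max\{6\|h_\ell\|^2,\ 6\|h_{\hat\ell}\|^2,\ 12\sigma\}\qquad\text{for all }\ell\ne\hat\ell.\tag{3.2}$$

*Then the projection cut at $x$ and all linearization cuts at $x$ are equal to $\{\hat\ell\le0\}$.*

*Proof.* Let $\bar x$ be the projection of $x$ onto $\{\hat\ell\le0\}$. For $\ell\ne\hat\ell$ and $e=\max\{\|h_\ell\|,\|h_{\hat\ell}\|\}$,

$$\ell(\bar x)=\ell(x)-\hat\ell(x)\,\frac{1+\langle h_\ell,h_{\hat\ell}\rangle}{1+\|h_{\hat\ell}\|^2}\le\ell(x)-(1-2e^2)\hat\ell(x)<0.$$

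Hence $\bar x\in K$, and so $\bar x=P_Kx$.

Now let $\tilde x=(1-\lambda)x+\lambda x^\circ\notin\operatorname{int}K$, with $0\le\lambda\le1$. From $0\le g(\tilde x)\le3\sigma(1-\lambda)+\lambda(\sigma-1)$ we get $\lambda\le3\sigma$. Therefore, for $\ell\ne\hat\ell$,

$$\hat\ell(\tilde x)-\ell(\tilde x)>12\sigma^2(1-\lambda)-2\sigma\lambda\ge0.$$

Thus $g=\hat\ell$ near $\tilde x$, and the linearization of $g$ at $\tilde x$ is $\hat\ell$. □

*Proof of Theorem 3.2.* Assume $\varepsilon\le1/80$ and put $\sigma=16\varepsilon^2\le1/400$.

**Step 1. The scales.** Let $r_0=200\sigma$. As long as $r_a\omega(r_a)\le r_0$, let $r_{a+1}$ be the largest $r\le1$ with $\omega(r)\le4\omega(r_a)$. At each step either $\omega$ is multiplied by $4$ or $r_{a+1}=1$. Hence the process stops at some $r_m$ with $m\ge1$.

Put $s_i=r_{m-i}$ and $\kappa_i=\omega(s_i)/s_i$ for $0\le i\le m$. Then $\kappa_0\le\dots\le\kappa_m$, and

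$$s_m=200\sigma,\qquad s_1\omega(s_1)\le s_m<s_0\omega(s_0),\qquad\omega(s_0)\le4\omega(s_1),$$

$$\omega(s_{i-1})=4\omega(s_i)\quad\text{and}\quad s_{i-1}\ge4s_i\qquad(2\le i\le m).$$

Define

$$d_i=\lfloor10^{-6}\kappa_i\rfloor\quad(1\le i\le m),\qquad d=d_1+\dots+d_m.$$

Since $s_1^2\le s_m$, we have $\kappa_1\to\infty$ as $\varepsilon\to0$. We choose $\varepsilon_0(\omega)$ so that $d_1\ge13$. Then $s_1^2\le s_m/\kappa_1\le\sigma/16$. As $4^{m-1}\le s_1/s_m$, we obtain

$$2^{-m}\ge\sigma^{1/4}>12\sigma,\qquad m\le C\log(1/\varepsilon).\tag{3.3}$$

We claim that

$$c\,\Omega(\varepsilon^2)\le d\le\Omega(\varepsilon^2).\tag{3.4}$$

The intervals $[s_i,2s_i]$, $i\ge1$, are disjoint, so the upper bound follows from (2.2). For the lower bound let $J=\int_{s_m}^{s_0}\omega(r)r^{-2}dr$. The part of this integral over $[s_i,s_{i-1}]$ is at most $4\kappa_i$, so $J\le4\sum_{i\ge1}\kappa_i$. On $[s_0,1]$ we have $\omega(r)\le\min\{\kappa_0r,1\}$. Hence

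$$\Omega(s_0)\le\kappa_0+\kappa_0\log\frac1{\omega(s_0)}\le\kappa_0+\kappa_0\log\frac{s_0}{s_m}\le\kappa_0+J.$$

Thus $\Omega(s_m)\le9\sum_{i\ge1}\kappa_i$, and (2.2) completes the proof of (3.4).

**Step 2. The tree and its vectors.** A *word* is a sequence $w=(c_1,\dots,c_i)$ of integers with $0\le i\le m$ and $1\le c_j\le2^{d_j}$. We write $|w|=i$ for its length and $w|j$ for its prefix of length $j$. The words form a tree with root $\emptyset$. When they exist, $w1$ denotes the first child of $w$ and $w^+$ its next sibling.

List the words in dictionary order, each before its extensions, as $w_0=\emptyset,w_1,\dots,w_{N-1}$. Then $2^d\le N\le2^{d+1}$. Let $w^-$ be the predecessor of $w$ in this list. We use three relations.

- $w\lhd u$ means that $u$ is a later sibling of $w$.
- $w\prec u$ means that $u$ comes after $w$ but does not extend it. Equivalently, $w|j\lhd u|j$ for some $j$, which is then unique.
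- $w$ is *exposed at* $u$ if $w=u1$, or $w=(u|j)^+$ for some $1\le j\le|u|$.

The words exposed at $u$ come after $u$ and have distinct lengths. The longest of them is the successor of $u$ in the list.

Let $\mu=1/(32d)$, and write $[\,\cdot\,]$ for the indicator of a statement. In a space $\mathbb R^{n_0}$ with $n_0\le Cd^3$, we choose three vectors for every $w\ne\emptyset$. The unit vectors $\xi_w$ satisfy (3.1). The vectors $\alpha_w,\beta_w$ have norm at most $2$ and satisfy

$$\langle\alpha_w,\beta_w\rangle=0,\qquad\Big|\langle\alpha_w,\beta_u\rangle-\frac{[w\lhd u]}{d_i}\Big|\le\mu\quad\text{if }|w|=|u|=i.\tag{3.5}$$

To obtain the latter, take orthonormal vectors $e_{\pi,\tau}$ indexed by a word $\pi$ and a binary string $\tau$ of length less than $d$. Let $w$ have length $i$ and parent $\pi$, and let $\tau_1\dots\tau_{d_i}$ be the binary expansion of $c_i-1$. Put

$$\alpha_w=d_i^{-1/2}\sum_{r:\,\tau_r=0}e_{\pi,\tau_1\dots\tau_{r-1}},\qquad\beta_w=d_i^{-1/2}\sum_{r:\,\tau_r=1}e_{\pi,\tau_1\dots\tau_{r-1}}.$$

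These vectors have norm at most $1$. For siblings, only the first differing digit can contribute to $\langle\alpha_w,\beta_u\rangle$, so (3.5) holds with no error. Now apply Theorem 3.1 with $\mu/2$. Finally, restore exact orthogonality by appending the coordinate $-\langle\alpha_w,\beta_w\rangle$ to each $\alpha_w$ and the coordinate $1$ to each $\beta_w$.

We set $\xi_{w^+}=0$ when $w^+$ does not exist. Let $H$ be the convex hull of $0$ and all the $\xi_w$. Then

$$P_H(-\xi_w)=0,\qquad P_H\big((1+2\mu)\xi_w-\xi_{w^+}\big)=\xi_w.\tag{3.6}$$

The first equality holds because the inner products in (3.1) are nonnegative. The second holds because every other generator $\zeta$ of $H$ satisfies

$$\langle2\mu\xi_w-\xi_{w^+},\zeta-\xi_w\rangle\le-2\mu(1-\mu)+\mu\le0.$$

**Step 3. The operator.** Let $Z=Z_1\oplus\dots\oplus Z_m$. A point of $Z_j$ has components

$$p_j,\quad p_j',\quad q_j,\quad b_j,\quad a_{ij}\ \ (j\le i\le m),$$

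each in $\mathbb R^{n_0}$. Put $\rho_{ij}=2^{i-j}s_i/s_j\le2^{j-i}$ and $\Pi_j=P_{s_jH}(q_j-p_j-p_j')$. Define $S_j:Z_j\to Z_j$ by

$$S_j\big(p_j,p_j',q_j,b_j,(a_{ij})_i\big)=\Big(-\Pi_j,\ -\Pi_j,\ q_j-\Pi_j,\ \sum_{i\ge j}\rho_{ij}a_{ij},\ (-\rho_{ij}b_j)_i\Big).$$

This map is $4$-Lipschitz and vanishes at $0$. On the components $b_j,a_{ij}$ it is linear and skew-symmetric.

It is also monotone on the first three components. Indeed, for two points let $\hat p,\hat q,\hat\Pi$ be the differences of $p_j+p_j'$, $q_j$ and $\Pi_j$. Projections are firmly nonexpansive, so

$$-\langle\hat\Pi,\hat p\rangle+\langle\hat q-\hat\Pi,\hat q\rangle=\|\hat q\|^2-2\langle\hat\Pi,\hat q\rangle+\langle\hat\Pi,\hat q-\hat p\rangle\ge\|\hat q-\hat\Pi\|^2.$$

Let $S=\bigoplus_j64d_jS_j$. Apply Lemma 3.1 to its $j$th block with $\Lambda=256d_j$ and $R=4s_j$, and let $\widetilde S$ be the direct sum of the resulting maps. Then $\widetilde S$ is monotone.

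Let $r=\|z-z'\|>0$. The $j$th block of $\widetilde S(z)-\widetilde S(z')$ has norm at most

$$120\cdot256\,d_j\min\{\|z_j-z_j'\|,s_j\}\le\tfrac12\kappa_j\min\{\|z_j-z_j'\|,s_j\}.$$

If $s_j\ge r$, then $\kappa_j\le\omega(r)/r$. The other blocks satisfy $\sum_{s_j<r}\omega(s_j)^2\le2\omega(r)^2$. Summing squares gives

$$\|\widetilde S(z)-\widetilde S(z')\|\le\omega(\|z-z'\|).\tag{3.7}$$

**Step 4. The points.** To each word $w$ of length $i$ we attach a vector $\Delta_w\in Z$. If $i<m$, it has the component

$$p_{i+1}=s_{i+1}\xi_{w1}.$$

If $i\ge1$ and $w$ has parent $\pi$, it has the components

$$p_i'=s_i(\xi_{w^+}-\xi_{\pi1}),\qquad q_i=(1+2\mu)s_i\xi_w,\qquad b_i=s_i\beta_w,\qquad a_{ij}=2^{j-i}s_i\alpha_{w|j}\quad(j\le i).$$

All its other components vanish. Vectors attached to words of different lengths occupy different components. Define

$$z_w=\sum_{j=0}^{|w|}\Delta_{w|j}.$$

Summing squares shows that $\|\Delta_w\|\le4s_i$ for $i\ge1$, and that the part of $z_w$ in $Z_j$ has norm at most $4s_j$. In particular $\widetilde S(z_w)=S(z_w)$. At $z_u$, the vector $(p_i+p_i')/s_i$ is the vector $\xi$ of the word of length $i$ exposed at $u$, or $0$ if there is no such word.

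By (3.6), $S(z_\emptyset)=0$. For $w$ of length $i\ge1$ with parent $\pi$, put $\Gamma_w=S(z_w)-S(z_\pi)$. Again by (3.6), the only possibly nonzero components of $\Gamma_w/64$ are

$$p_i=p_i'=-d_is_i\xi_w,\qquad q_i=2\mu d_is_i\xi_w,$$

$$b_j=d_j\frac{s_i^2}{s_j}\,\alpha_{w|j}\quad(j\le i),\qquad a_{ki}=-d_i\rho_{ki}s_i\beta_w\quad(k\ge i).$$

Since $d_j\le d_i$ for $j\le i$, we have $\|\Gamma_w\|\le256d_is_i$. Define the affine function

$$f_w(z)=\frac{\langle\Delta_w+\Gamma_w,z_w-z\rangle}{64s_i^2}.$$

We claim that it has the following properties.

(a) $f_w(z_u)=0$ if $w$ is a prefix of $u$ (including $u=w$), and $f_w(z_u)\le0$ if $w\prec u$.

(b) $f_w(z_u)\le3$ if $w$ is not exposed at $u$. Also $|f_w(0)|\le1$.

(c) $d_i-1\le f_w(z_u)\le f_w(z_{w^-})\le d_i+3$ if $w$ is exposed at $u$.

If $u$ is a proper extension of $w$, then $\Delta_u$ is orthogonal to $\Delta_w$. It shares with $\Gamma_w$ only the component $a_{|u|,i}$, where the two vectors are multiples of $\alpha_w$ and $\beta_w$. By (3.5) they are orthogonal there too. This proves the equality in (a).

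For an arbitrary word $u$, with $p_i,p_i',q_i$ evaluated at $z_u$, direct substitution gives

$$\begin{aligned}-\frac{\langle\Gamma_w,z_u\rangle}{64s_i^2}={}&d_i\Big\langle\xi_w,\frac{p_i+p_i'}{s_i}\Big\rangle-2\mu d_i\Big\langle\xi_w,\frac{q_i}{s_i}\Big\rangle\\&-\sum_{j=1}^{\min\{i,|u|\}}d_j\langle\alpha_{w|j},\beta_{u|j}\rangle+\eta\,d_i\langle\alpha_{u|i},\beta_w\rangle.\end{aligned}\tag{3.8}$$

Here $\eta=\sum_{k=i}^{|u|}s_k^2/s_i^2\le2$, and terms containing $u|i$ are absent when $|u|<i$. By (3.1) and (3.5), the right side differs from

$$\Phi(w,u):=d_i\,[w\text{ is exposed at }u]-[w\prec u]+\eta\,[u|i\lhd w]$$

by at most $(1+4+1+2)d\mu=1/4$. Furthermore, $\Phi(w,w)=0$, and $|\langle\Delta_w,z_u\rangle|\le16s_i^2$ for every $u$. It follows that

$$|f_w(z_u)-\Phi(w,u)|\le1,\qquad|f_w(0)|\le\tfrac12.$$

If $w\prec u$, then $\Phi(w,u)=-1$. If $w$ is exposed at $u$, then $d_i\le\Phi(w,u)\le d_i+2$. In all other cases $\Phi(w,u)\le2$. This proves (a), (b) and the outer inequalities of (c).

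It remains to prove the middle inequality of (c). A first child is exposed only at its parent, which is $w^-$. Any other $w$ is exposed exactly at the words $u$ for which $u|i$ is the preceding sibling of $w$. On these words $\langle\Delta_w,z_u\rangle$ is constant, and only $\eta$ varies in (3.8). The coefficient of $\eta$ is positive by (3.5). Finally, $\eta$ is largest when $|u|=m$, as is the case for $u=w^-$.

**Step 5. The problem.** Write $x=(z,y,t)\in Z\times\mathbb R\times\mathbb R$, and define

$$F(z,y,t)=\big(z-z_\emptyset+\widetilde S(z),\ y,\ t+\tfrac12\big),\qquad x_u=(z_u,0,0),\qquad x^*=(0,\varepsilon,\sigma/4).$$

The operator $F$ is strongly monotone with modulus $1$. By (3.7), it satisfies (2.1) everywhere with $L=1$. The vector $v^*=F(x^*)=(-z_\emptyset,\varepsilon,\frac12+\frac\sigma4)$ has norm at most $1$.

Put $\sigma_i=(1+2^{i-m})\sigma\in(\sigma,2\sigma]$. Let $g$ be the maximum of the functions

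$$\ell_\emptyset(x)=-t,\qquad\ell_w(x)=\sigma_{|w|}\frac{f_w(z)}{f_w(z_{w^-})}-t\quad(w\ne\emptyset),\qquad\ell_*(x)=\frac{\langle v^*,x^*-x\rangle}{1/2+\sigma/4}.$$

Set $K=\{g\le0\}$, $T_0=\{\ell_\emptyset\le0\}$ and $x^\circ=(0,0,1)$.

By (b) and (c), $|\ell_w(0)|\le\sigma/6$. Hence $x^*\in K$. The constraint $\ell_*\le0$ then says that $x^*$ solves $\mathrm{VIP}(K,F)$. Since $\langle z_\emptyset,z_u\rangle=s_1^2\le\sigma/16$, we also have

$$0\le\ell_*(0)\le\ell_*(x_u)\le\sigma/4+2(s_1^2+\varepsilon^2)\le\sigma/2.\tag{3.9}$$

For $|w|=i\ge1$ let $\gamma_w=64s_i^2f_w(z_{w^-})/\sigma_i$. By (c),

$$-\gamma_w\nabla\ell_w=(\Delta_w+\Gamma_w,\ 0,\ \gamma_w),\qquad\frac{16d_is_i^2}\sigma\le\gamma_w\le\frac{128d_is_i^2}\sigma.\tag{3.10}$$

In the notation of Lemma 3.2, with $\zeta=(z,y)$, it follows that

$$\|h_{\ell_w}\|\le20\sigma/s_i\le4^{i-m}/10.\tag{3.11}$$

Also $\|h_{\ell_*}\|\le2(s_1^2+\varepsilon^2)^{1/2}\le1/10$. Thus the family has the form required in Lemma 3.2, and assertion (ii) holds.

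The dimension is at most $Cm^2d^3$. If $\omega\equiv1$, then $m=1$. Assertion (i) now follows from (2.2), (3.3) and (3.4).

**Step 6. The run of the algorithm.** We prove by induction that, for $k<N$,

$$T_k=\{x:\ell_{w_j}(x)\le0\text{ for }0\le j\le k\},\qquad x^k=x_{w_k}.$$

Suppose that $T_k$ has this form, and write $u=w_k$. By (a), the point $x_u$ belongs to $T_k$, and the constraints $\ell_{u|j}$, $0\le j\le|u|$, are active there. By (3.10),

$$\gamma:=\sum_{j=1}^{|u|}\gamma_{u|j}\le\frac{128\cdot10^{-6}}\sigma\sum_{j=1}^ms_j\omega(s_j)\le\frac{256\cdot10^{-6}s_m}\sigma<\frac12.$$

Summing the identities in (3.10) over the nonempty prefixes of $u$ gives

$$F(x_u)=-\sum_{j=1}^{|u|}\gamma_{u|j}\nabla\ell_{u|j}-\big(\tfrac12-\gamma\big)\nabla\ell_\emptyset.$$

Hence $x_u$ solves $\mathrm{VIP}(T_k,F)$. By strong monotonicity it is the only solution, so $x^k=x_u$.

Now let $k<N-1$, $w=w_{k+1}$ and $i=|w|$. Then $\ell_w(x_u)=\sigma_i$. We check (3.2) with $\hat\ell=\ell_w$.

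Any other word $w'$ exposed at $u$ is shorter than $w$. By (c),

$$\ell_w(x_u)-\ell_{w'}(x_u)\ge\sigma_i-\sigma_{i-1}=2^{i-m-1}\sigma.$$

This exceeds the right side of (3.2), by (3.3) and (3.11).

Every remaining function is at most $\sigma/2$ at $x_u$, by (b), (c), (3.9) and $d_1\ge13$. Its gap is therefore at least $\sigma/2$, which again exceeds the right side of (3.2).

By Lemma 3.2, the cut at $x^k$ is $\{\ell_{w_{k+1}}\le0\}$. This completes the induction.

Each of these $N\ge2^d$ iterates has $y=t=0$, and so lies at distance greater than $\varepsilon$ from $x^*$. Assertion (iii) follows from (3.4). □

Combining the two bounds gives the complexity of the method.

**Corollary 3.1.** *Fix $\omega$, $L$ and $\theta$. Consider all runs of Algorithm 2.1 on $\mathcal P(\omega,L)$ with exact subproblems and $\theta$-deep cuts. Let $N(\varepsilon)$ be the least integer such that, in every dimension, all these runs satisfy $\|x^k-x^*\|\le\varepsilon$ for $k\ge N(\varepsilon)$.*

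(i) *If $\omega(s)/s\to\infty$ as $s\to0$, then for $\varepsilon\le\varepsilon_0(\omega)$,*

$$c\,\Omega(\varepsilon^2)\le\log N(\varepsilon)\le CL^2\theta^{-1}\,\Omega(\varepsilon^2).$$

(ii) *These runs admit an iteration bound polynomial in $n$ and $1/\varepsilon$ if and only if $\omega(s)=O(s)$ as $s\to0$.*

*Proof.* Assertion (i) follows from Theorems 2.1 and 3.2, since projection cuts are $\theta$-deep.

If $\omega(s)=O(s)$, then $\Omega(\varepsilon^2)=O(\log(1/\varepsilon))$, and the bound of Theorem 2.1 is polynomial. Otherwise $\omega(s)/s\to\infty$ by concavity, so $\Omega(\varepsilon^2)/\log(1/\varepsilon)\to\infty$. The problems of Theorem 3.2 have dimension $O(\varepsilon^{-7})$, and therefore violate every polynomial bound. □

Assertion (i) remains true, with the same proof, if we allow the tolerances of Theorem 2.1, because exact solutions satisfy (2.3).

**Remark 3.1.** For $\omega\equiv1$, the worst error after $k$ iterations has order $(\log k)^{-1/2}$. The slow problems then take at least $\exp(cn^{1/3})$ iterations in dimension $n$.

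These are worst-case statements over a class. The problem depends on $\varepsilon$, and $g$ has $N+1$ affine pieces. Some growth of the dimension is unavoidable. Indeed, by (2.5), the exact iterates with error above $\varepsilon$ are $\theta\varepsilon^2$-separated in a unit ball, so there are at most $(3/(\theta\varepsilon^2))^n$ of them. We do not claim that the dimension in Theorem 3.2 is the smallest possible.

## 4. Application to inexact subproblems

The convergence theorem in [1] allows any tolerances that decrease to zero. Inequality (2.5) shows that a feasible iterate is within $\sqrt{\delta_k}$ of the solution. One might therefore expect tolerances of order $\varepsilon^2$ to suffice. The next theorem shows that the stricter order $\varepsilon^4$ in Theorem 2.1 is necessary for a dimension-free bound, even for the simplest operator.

**Theorem 4.1.** *Let $0<\varepsilon\le1/80$ and $N\ge2$, and suppose that $\delta_k\ge(320\varepsilon^2)^2$ for all $k<N$. There is a problem of dimension at most $C\log N$, in which $F$ is the identity plus a constant, with the following properties. It belongs to $\mathcal P(\omega,1)$ for every modulus $\omega$. Algorithm 2.1, with projection cuts or linearization cuts, has a run on it such that $\|x^k-x^*\|>\varepsilon$ for all $k<N$.*

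*Proof.* Put $\sigma=16\varepsilon^2$ and $s=20\sigma\le1/20$. Take unit vectors $\xi_0,\dots,\xi_{N-1}$ satisfying (3.1) with $\mu=1/2$. Let

$$F(z,y,t)=(z,y,t+\tfrac12),\qquad x^*=(0,\varepsilon,\sigma/4),\qquad x^k=(s\xi_k,0,0).$$

Let $g$ be the maximum of the functions

$$\ell_k=\tfrac1{10}\langle\xi_k,z\rangle-\sigma-t,\qquad\ell_k'=-2s\langle\xi_k,z\rangle-t\qquad(k<N),$$

$$\ell_*=\frac{\langle F(x^*),x^*-x\rangle}{1/2+\sigma/4}.$$

This family has the form required in Lemma 3.2. Set $K=\{g\le0\}$, $x^\circ=(0,0,1)$ and $T_0=\{x:\ell_k'(x)\le0\text{ for all }k\}$. Then $x^*$ solves $\mathrm{VIP}(K,F)$, and $\|F(x^*)\|\le1$.

At $x^k$ we have $\ell_k=\sigma$ and $\ell_*\le\sigma/2$, while all the other functions are nonpositive. By Lemma 3.2, the cut at $x^k$ is $\{\ell_k\le0\}$. Moreover, $x^k$ belongs to $T_0$ and satisfies all the earlier cuts. For every $x\in T_0$,

$$\langle F(x^k),x-x^k\rangle=-\tfrac12\ell_k'(x)-s^2\ge-s^2\ge-\delta_k.$$

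Thus $x^0,\dots,x^{N-1}$ is a run of the algorithm. Each of its points has $y=t=0$, and so lies at distance greater than $\varepsilon$ from $x^*$. □

**Remark 4.1.** Theorem 3.2 is stable under small positive tolerances. By strong monotonicity, a point satisfying (2.3) is within $\sqrt{\delta_k}$ of the exact solution on $T_k$. The conditions on $x$ in Lemma 3.2 are strict inequalities, so they hold in a neighborhood of each $x_{w_k}$, $k<N-1$. Hence, once the tolerances are small enough, every run with projection or linearization cuts makes the same cuts and stays farther than $\varepsilon$ from $x^*$ for the same number of iterations.

## References

[1] P. N. Anh, L. D. Muu and J.-J. Strodiot, Generalized projection method for non-Lipschitz multivalued monotone variational inequalities, *Acta Math. Vietnam.* **34** (2009), 67–79.

[2] R. S. Burachik, J. O. Lopes and B. F. Svaiter, An outer approximation method for the variational inequality problem, *SIAM J. Control Optim.* **43** (2005), 2071–2088.

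[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[4] M. Feischl, Inf-sup stability implies quasi-orthogonality, *Math. Comp.* **91** (2022), 2059–2094.

[5] M. Feischl and D. Niederkofler, Quasi-orthogonality is a geometric property, arXiv:2611.25919, 2026.

[6] J. Forster, N. Schmitt, H. U. Simon and T. Suttorp, Estimating the optimal margins of embeddings in Euclidean half spaces, *Mach. Learn.* **51** (2003), 263–281.

[7] T. Joachims, T. Finley and C.-N. J. Yu, Cutting-plane training of structural SVMs, *Mach. Learn.* **77** (2009), 27–59.

[8] W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* **26** (1984), 189–206.

[9] J. E. Kelley, The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.* **8** (1960), 703–712.

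[10] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* **34** (1970), 43–68.

[11] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[12] C. H. Teo, S. V. N. Vishwanathan, A. Smola and Q. V. Le, Bundle methods for regularized risk minimization, *J. Mach. Learn. Res.* **11** (2010), 311–365.

[13] A. F. Veinott, The supporting hyperplane method for unimodal programming, *Oper. Res.* **15** (1967), 147–152.

[14] Y. Yao, L. O. Jolaoso, Y. Shehu and J.-C. Yao, Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981, 2026.

[15] L. Zhang, N. He and M. Muehlebach, Primal methods for variational inequality problems with functional constraints, arXiv:2403.12859, 2024.
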